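# Minimax estimation of treatment effects on tail indices in short panels

Claude

*Autonomous unpublished manuscript*

## Abstract

Each of $N$ independent units supplies $T$ i.i.d. observations from its own Pareto-type law, with an unknown tail index and scale. The laws satisfy Hall's second-order condition with a known order $\rho$. I study the average treatment effect on the tail index under ignorability, overlap and a known propensity score. Averaging unit-level Hill estimates reaches the benchmark error $N^{-1/2}+(NT)^{-\rho/(2\rho+1)}$ only if $T\gtrsim N^{1/(2\rho)}$. I show that this benchmark is attainable if and only if $T\gtrsim(\log N)^{3+2/\rho}$. It is attainable up to a factor $N^{o(1)}$ if and only if $T/\log N\to\infty$. When $T=O(\log N)$, the minimax error decays exponentially in $T$. The estimator is explicit and uses tail levels that most units never reach. When $(\log N)^{3+2/\rho}\ll T\le N^{1/(2\rho)}$, an undersmoothed version has an asymptotically standard normal $t$-statistic.

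## 1 Introduction

An intervention can change the tail of a loss distribution, and by a different amount for every bank, firm or policyholder. Ardakani (2026) studies causal inference when treatment moves the tail index $\xi$. That paper's theory concerns mean outcomes, but its application also reports an average treatment effect (ATE) on $\xi$ itself, computed from Hill estimates. How long must each unit be observed before heterogeneity stops limiting the accuracy of such an estimate?

With $NT$ observations from one law of second order $\rho$, the optimal error is $(NT)^{-\rho/(2\rho+1)}$ (Hall and Welsh, 1984; Drees, 1998). It is reached at tail probability $(NT)^{-1/(2\rho+1)}$. When $N\gg T^{2\rho}$, most units have no observation that extreme. Pooling the raw data picks out the heaviest tails rather than the average tail. Estimating unit by unit leaves a bias of order $T^{-\rho}$ that does not average out.

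Earlier work treats neighboring problems. Chen et al. (2022) and Daouia et al. (2024) combine Hill estimates of a common index, and Dupuis et al. (2023) fit extreme value panels with finitely many latent groups. Deuber et al. (2024) estimate the indices of the marginal potential outcome laws, and Wang et al. (2026) study heterogeneous effects on extreme quantiles. In parametric panels, Bonhomme et al. (2024) use orthogonality of order $q$ to allow $N=o(T^q)$. Chernozhukov et al. (2013) obtain bounds on average effects that can shrink exponentially in $T$. To my knowledge, no minimax theory is available for an average of unrestricted unit-level tail indices.

The paper has three main results. First, it finds the exact order of panel length, $(\log N)^{3+2/\rho}$, at which heterogeneity stops affecting the rate. Second, it shows that the loss is subpolynomial exactly when $T/\log N\to\infty$, and that the error is exponential in $T$ for shorter panels. Third, it constructs a unit-level statistic that behaves like a Hill estimator based on far less than one order statistic. This statistic can be used in an ordinary doubly robust average and $t$-test.

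Several tools are borrowed. Unbiased estimation of an approximating polynomial, paired with moment-matching priors, follows Lepski et al. (1999) and Wu and Yang (2016). Tian et al. (2017) use moments in this spirit for populations of binomial parameters. Reading a decay rate from a pole, and Lagrange inversion, are classical (Flajolet and Sedgewick, 2009). Priors with correlated signs appear in Robins et al. (2009).

## 2 Panels with unit-specific tails

Fix $\rho,A>0$ and $0<\underline\xi<\bar\xi<\infty$.

**Definition 1.** The class $\mathcal F$ consists of the continuous laws $F$ of a positive variable $Y$ such that, for some $\mu\in\mathbb R$ and $\xi=\xi(F)\in[\underline\xi,\bar\xi]$,

$$\left|e^{t}\,\mathbb P(\log Y>\mu+\xi t)-1\right|\le Ae^{-\rho t}\qquad\text{for all }t\ge0. \tag{1}$$

This is the condition of Hall (1982), with the scale $e^\mu$ left unrestricted.

**Assumption 1.** (a) The vectors $(X_i,W_i,F_{i0},F_{i1})$, $i\le N$, are i.i.d., with covariates $X_i$, treatment $W_i\in\{0,1\}$ and unobserved potential laws $F_{i0},F_{i1}\in\mathcal F$. (b) Given these vectors, all outcomes are independent, and $Y_{i1},\dots,Y_{iT}$ have law $F_{iW_i}$. (c) $W_i$ is independent of $(F_{i0},F_{i1})$ given $X_i$. (d) The propensity score $\pi(x)=\mathbb P(W_i=1\mid X_i=x)$ lies in $[\eta,1-\eta]$, with $\eta>0$.

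The target is $\theta=\mathbb E[\xi(F_{i1})-\xi(F_{i0})]$. For a given law of $(X_i,W_i)$, the minimax error is

$$R(N,T)=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta|,$$

where the supremum is over all distributions satisfying Assumption 1. Write

$$\alpha=\frac{\rho}{2\rho+1},\qquad \lambda=\log(NT),\qquad r_{N,T}=N^{-1/2}+(NT)^{-\alpha}.$$

The first term of $r_{N,T}$ would remain if every $\xi(F_{iW_i})$ were observed. The second would remain if all units in an arm shared one law. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on $(\rho,A,\underline\xi,\bar\xi,\eta)$.

**Theorem 1.** *Let $N\to\infty$, with any sequence $T=T_N\ge1$.*

*(i) $R(N,T)\asymp r_{N,T}$ if and only if $\liminf T/(\log N)^{3+2/\rho}>0$.*

*(ii) $R(N,T)=r_{N,T}\,N^{o(1)}$ if and only if $T/\log N\to\infty$.*

*(iii) If $T\le a_0\log N$ for a fixed $a_0$, then $ce^{-CT}\le R(N,T)\le Ce^{-cT}$, with constants that may depend on $a_0$.*

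*Proof.* I use Theorems 2 and 3 below. Theorem 2(a)–(b) gives $R\ge c\,r_{N,T}$ for every $T$.

If $T\gtrsim(\log N)^{3+2/\rho}$, then $T\gtrsim\lambda^{3+2/\rho}$, and Theorem 3(a) gives $R\lesssim r_{N,T}$. Along any subsequence with $T/(\log N)^{3+2/\rho}\to0$, Theorem 2(c) gives $R/r_{N,T}\to\infty$. This proves (i).

If $T/\log N\to\infty$, the exponential factor in Theorem 3(a) is $N^{o(1)}$. Along any subsequence with $T=O(\log N)$, Theorem 2(b) shows that $R/r_{N,T}$ exceeds a positive power of $N$. This proves (ii). Part (iii) combines Theorems 2(a) and 3(b). ∎

**Table I: Minimax error by panel length**

| Panel length | Order of $R(N,T)$ |
|---|---|
| $T=O(\log N)$ | between $e^{-CT}$ and $e^{-cT}$ |
| $\log N\ll T\ll(\log N)^{3+2/\rho}$ | $(NT)^{-\alpha}$ times a diverging factor $N^{o(1)}$ |
| $(\log N)^{3+2/\rho}\lesssim T\le N^{1/(2\rho)}$ | $(NT)^{-\alpha}$ |
| $T\ge N^{1/(2\rho)}$ | $N^{-1/2}$ |

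**Remark 1.** Averaged Hill estimates attain $r_{N,T}$ only if $T\gtrsim N^{1/(2\rho)}$. Let controls be exactly Pareto. Let treated units have $\log Y=\xi(E-Ae^{-\rho E})$, with $E$ standard exponential, which satisfies (1). For a treated unit, the Hill (1975) estimator with $k$ exceedances has bias $\xi A\rho(1+\rho)^{-1}\mathbb E\,U_{(k+1)}^{\rho}$, where $U_{(k+1)}$ is the $(k+1)$th smallest of $T$ uniforms. This is at least $cT^{-\rho}$ for every $k\ge1$, while the control estimates are unbiased.

### 2.1 Minimax lower bounds

**Lemma 1.** *Let $\Pi_\pm$ be finitely supported priors on $\mathcal F$. Let $m_\pm$ be the densities of $\int F^{\otimes T}d\Pi_\pm$, and put $\Delta=|\int\xi\,d(\Pi_+-\Pi_-)|$. If $\int(\sqrt{m_+}-\sqrt{m_-})^2\le C/N$, then $R(N,T)\ge c\Delta$ for large $N$. The same holds if, for the density $f_*$ of some $F_*\in\mathcal F$,*

$$\chi^2:=\int (m_+-m_-)^2/f_*^{\otimes T}\le C/N.$$

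*Proof.* Fix $F_{i0}$ and draw $F_{i1}$ from $\Pi_\pm$, independently of $(X_i,W_i)$. The two values of $\theta$ differ by $\Delta$. The two laws of the sample have Hellinger affinity at least $(1-C/(2N))^N$. Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) says that the risk is at least $\Delta/4$ times the squared affinity.

For the second claim, use the priors $(\Pi_\pm+\delta_{F_*})/2$. Their separation is $\Delta/2$, and their squared Hellinger distance is at most $\chi^2/4$. ∎

Fix $\xi_0\in(\underline\xi,\bar\xi)$. I describe a law through the hazard rate $h$ of $\xi_0^{-1}\log Y$ on $[0,\infty)$, and densities below refer to that variable.

**Lemma 2.** *There is $c_*>0$ with the following property. If $|h_\infty-1|\le c_*$ and $|h(t)-h_\infty|\le c_*e^{-\rho h_\infty t}$ for $t\ge0$, then the law belongs to $\mathcal F$ and has index $\xi_0/h_\infty$.*

*Proof.* Put $g=\int_0^\infty(h-h_\infty)$, so $|g|\le2c_*/\rho$. Let $S$ be the survival function and put $t'=h_\infty t+g$. For $t\ge0$,

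$$|\log(e^{t'}S(t))|=\Big|\int_t^\infty(h-h_\infty)\Big|\le(2c_*/\rho)\,e^{-\rho(t'-g)}.$$

If $t<0\le t'$, then $S(t)=1$ and $t'<g$. In both cases (1) holds at level $t'$ when $c_*$ is small. ∎

**Theorem 2.** *For all sufficiently large $N$ and all $T\ge1$:*

*(a) $R(N,T)\ge c\max\{N^{-1/2},e^{-CT}\}$.*

*(b) $R(N,T)\ge c\,(NT)^{-\alpha}\exp\{c\lambda\min(1,\lambda/T)\}$.*

*(c) If $T\le\lambda^{3+2/\rho}$, then $R(N,T)\ge c\,(NT)^{-\alpha}\min\{\lambda,(\lambda^{3+2/\rho}/T)^{\alpha}\}$.*

*Proof of (a).* For the first bound, mix two Pareto laws with indices $\underline\xi$ and $\bar\xi$, giving the first the weight $\frac12\pm\frac14N^{-1/2}$.

For the second, let $B$ be the uniform law on $(-1,0)$. Under $F_{\xi,p}$, let $\log Y$ follow $B$ with probability $1-p$ and be exponential with mean $\xi$ otherwise. With $\mu=\xi\log p$, the left side of (1) vanishes for $t\ge\log(1/p)$ and is at most $1/p-1$ before that. Hence $F_{\xi,p}\in\mathcal F$ for $p\in[p_0,1]$ and some $p_0<1$.

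Lagrange interpolation at $T+1$ equally spaced points of $[p_0,1]$ gives a signed measure $\nu=\nu^+-\nu^-$ with $\int q\,d\nu=q(0)$ for all polynomials $q$ of degree at most $T$. Its total variation satisfies

$$\|\nu\|\le\Big(\frac{T}{1-p_0}\Big)^T\sum_{j=0}^T\frac1{j!(T-j)!}\le\Big(\frac{2e}{1-p_0}\Big)^T .$$

On the log scale, $\int F_{\xi,p}^{\otimes T}d\nu(p)=B^{\otimes T}$ for every $\xi$. Let $\Pi_+$ pair $\bar\xi$ with $\nu^+/\|\nu\|$ and $\underline\xi$ with $\nu^-/\|\nu\|$. Let $\Pi_-$ swap the two indices. Then $m_+=m_-$ and $\Delta=(\bar\xi-\underline\xi)/\|\nu\|$.

*Proof of (b).* Here slightly heavier units mask a change in the far tail of the others. Let $f_0(t)=e^{-t}$. Let $f_1$ have hazard $1+b\,\mathbf 1\{t>\ell\}$, where $b=c_1e^{-\rho\ell}$. Let $f_*$ have constant hazard $1-\delta$. For small $c_1,\delta>0$, Lemma 2 applies to all three laws. Take point masses at $f_1$ and $f_0$, so that $\Delta\ge ce^{-\rho\ell}$.

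The difference $g=f_1-f_0$ integrates to zero, vanishes below $\ell$, and satisfies $|g(t)|\le Cb(1+t-\ell)e^{-t}$ above $\ell$. Put $\bar q=e^{-(2\rho+1+\delta)\ell}$. Then

$$a:=\int\frac{f_0^2}{f_*}=\frac1{1-\delta^2},\qquad q:=\int\frac{g^2}{f_*}\le C\bar q,\qquad p:=\int\frac{gf_0}{f_*}=\int g\,\frac{e^{-\delta t}-e^{-\delta\ell}}{1-\delta}\,dt .$$

The last expression gives $p^2\le C\delta^2\bar q$. If $T\bar q\le1$, it follows that

$$\chi^2=(a+2p+q)^T-2(a+p)^T+a^T\le(Tq+T^2p^2)(a+2|p|+q)^T\le CT\bar q\,e^{C_1T\delta^2}.$$

Choose $\ell=(\lambda+C_1T\delta^2)/(2\rho+1+\delta)$, so that $\chi^2\le C/N$. With $\delta=c_2\min(1,\lambda/T)$ and $c_2$ small, $\ell\le\lambda/(2\rho+1)-c\delta\lambda$. Lemma 1 gives (b).

*Proof of (c).* The two priors will differ mainly in how pairs of observations from one unit behave at complementary tail levels.

*Construction.* Fix $a$ with $(2\rho+1)/(6\rho+2)<a<1/2$, and a small $\gamma>0$. Let $\ell$ be the smallest integer with

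$$N\,(T^2\lambda+T\lambda^{2+1/\rho})\,e^{-(2\rho+1)\ell}\le1. \tag{2}$$

Then $\ell\asymp\lambda$ and $T\le\ell^C$. Put

$$J=\{l\in\mathbb Z:a\ell\le l<\ell/2\},\qquad I=J\cup(\ell-J),\qquad b_l=\gamma e^{-\rho l},\qquad \bar b=e^{-\rho a\ell}.$$

Because $a>1/3$, any fixed power of $\ell$ times $\bar b^3$ is $o(e^{-\rho\ell})$.

Under $\Pi_\pm$, draw independent fair signs $\sigma_l$ for $l\in J$ and set $\sigma_{\ell-l}=\pm\sigma_l$. Write $\mathbb E_\pm$ for expectation over the signs. With $p_l(t)=b_l(t-l)_+$, define $U=\sum_{l\in I}\sigma_lp_l$ and

$$Q=\frac12\log\frac{\mathbb E_+e^{-U}}{\mathbb E_-e^{-U}}=\frac12\sum_{l\in J}\big[\log\cosh(p_l+p_{\ell-l})-\log\cosh(p_l-p_{\ell-l})\big].$$

We have $|U'|\le C\bar b$ everywhere and $|Q'|\le C\ell^2\bar b^2$ on $[0,\ell]$. For $t>(1-a)\ell$, the bounds $|\tanh y-y|\le|y|^3$ and $|\operatorname{sech}^2y-1|\le y^2$ give

$$\begin{aligned}Q'(t)&=\gamma^2|J|e^{-\rho\ell}(2t-\ell)+O(\ell\bar b^4t^3),\\ Q''(t)&=2\gamma^2|J|e^{-\rho\ell}+O(\ell\bar b^4t^2).\end{aligned} \tag{3}$$

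Let $\ell'=\ell-\rho^{-1}\log\ell$, so that $e^{-\rho\ell'}=\ell e^{-\rho\ell}$. Let $\Gamma$ equal $Q$ on $[0,\ell']$ and follow its tangent line afterwards. The random law under $\Pi_\pm$ has hazard $h=1+U'\pm\Gamma'$.

*Membership.* For large $\ell$, $|U'|+|\Gamma'|\le1/\ell$, and $h$ equals a constant $h_\infty$ beyond $\ell'$. Clearly $|U'(t)-U'(\infty)|\le C\gamma e^{-\rho t}$. For $t\le(1-a)\ell$,

$$|\Gamma'(t)-\Gamma'(\infty)|\le C\ell^2\bar b^2\le\gamma e^{-\rho t}.$$

For $(1-a)\ell<t\le\ell'$, (3) bounds the same difference by $2\gamma^2e^{-\rho\ell'}(\ell'-t)\le C\gamma^2e^{-\rho t}$. Lemma 2 therefore applies when $\gamma$ is small.

*Separation.* With $B=\sum_{l\in I}\sigma_lb_l$,

$$1/h_\infty=1-B\mp Q'(\ell')+B^2+O(\ell^2\bar b^3).$$

Here $\mathbb E_\pm B=0$ and $\mathbb E_+B^2-\mathbb E_-B^2=O(\ell e^{-\rho\ell})$. By (3), $Q'(\ell')\asymp\ell^2e^{-\rho\ell}$. Hence $\Delta\ge c\ell^2e^{-\rho\ell}$.

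*Distance.* Take $f_*=e^{-t}$ and write the random density as $f_*(1+g)$. Norms are in $L^2(f_*)$ and its tensor powers. Since $\int gf_*=0$, expanding the product of $T$ densities gives

$$\chi^2=\sum_{m=1}^T\binom Tm\|d_m\|^2,\qquad d_m=\mathbb E_+g^{\otimes m}-\mathbb E_-g^{\otimes m}. \tag{4}$$

For $m=1$, put $K=(\mathbb E_+e^{-U}\,\mathbb E_-e^{-U})^{1/2}$. The mean survival functions are $e^{-t}Ke^{\pm(Q-\Gamma)}$, so $d_1=0$ on $[0,\ell']$. At $t=\ell'+y$ with $y>0$, (3) gives

$$|Q-\Gamma|+|Q'-\Gamma'|\le C\ell e^{-\rho\ell}(1+y)^4.$$

Also $|K'/K|\le1$ and $K\cosh(Q-\Gamma)\le e^{t/\ell}\le Ce^{y/4}$. Differentiating $2e^{-t}K\sinh(Q-\Gamma)$ yields $|d_1|\le C\ell e^{-\rho\ell}(1+y)^4e^{y/4}$. Thus

$$\|d_1\|^2\le C\ell^{2+1/\rho}e^{-(2\rho+1)\ell}.$$

For $m\ge2$, write $g=g_1+g_2$, where

$$g_1=U'-U=\sum_{l\in I}\sigma_lb_l\phi_l,\qquad \phi_l(t)=(1-t+l)\mathbf 1\{t>l\}.$$

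Both parts vanish below $a\ell$. Expanding $1+g=he^{-U\mp\Gamma}$ gives $|g_2|\le C\ell^2\bar b^2(1+t)^2e^{t/\ell}$. Therefore

$$\|g\|+\|g_1\|\le\ell^Ce^{-(\rho+1/2)a\ell},\qquad \|g_2\|\le\ell^Ce^{-(2\rho+1/2)a\ell}.$$

The choice of $a$ ensures $(3\rho+1)a>\rho+1/2$. So both $\|g^{\otimes2}-g_1^{\otimes2}\|$ and $\|g\|^3$ are at most $e^{-(\rho+1/2+c)\ell}$, uniformly in the signs. As $T\le\ell^C$, the terms with $m\ge3$ in (4) sum to $o(e^{-(2\rho+1)\ell})$. Moreover,

$$d_2=2\gamma^2e^{-\rho\ell}\sum_{l\in I}\phi_l\otimes\phi_{\ell-l}+o(e^{-(\rho+1/2)\ell})$$

in norm. Since $\langle\phi_l,\phi_j\rangle=e^{-\max(l,j)}$, the tensors indexed by $l$ and $j$ have inner product $e^{-\ell-|l-j|}$. Hence $\|d_2\|^2\le C\ell e^{-(2\rho+1)\ell}$.

Now (2) and (4) give $\chi^2\le C/N$. Lemma 1 yields

$$R(N,T)\ge c\lambda^2(NT)^{-\alpha}(T\lambda+\lambda^{2+1/\rho})^{-\alpha}.$$

This is (c), because $1/\alpha=2+1/\rho$ and $2/\alpha-1=3+2/\rho$. ∎

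### 2.2 Pole-inversion doubly robust estimator

The estimator has two integer tuning parameters, $k$ and $\ell$. Put

$$\varepsilon=(k/T)^{\rho/2},\qquad s=(k/T)e^{-\ell}.$$

The number $s$ is the order of the smallest tail probability used, and $Ts$ may be far below one. For a sufficiently small constant $\varepsilon_0$ and a sufficiently large constant $C_0$, I require

$$e^{-\ell}\le\varepsilon\le\varepsilon_0,\qquad k\varepsilon^2\ge C_0\ell. \tag{5}$$

Steps 1 and 2 are applied to each unit separately.

*Step 1: pilot and exceedance counts.* Split the log outcomes into two samples of size $\lfloor T/2\rfloor$. From the first, compute the Hill estimate with $k$ exceedances, and project it onto $[\underline\xi,\bar\xi]$ to obtain $\hat\xi$. In the second, let $Z^*$ be the $(k+1)$th largest value, and let $V_1,\dots,V_k$ be the excesses over it, in random order. Given $(\hat\xi,Z^*)$, these excesses are i.i.d. Define

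$$\zeta_{jl}=e^l\,\mathbf 1\{V_j>l\hat\xi\},\qquad x_l=\mathbb E[\zeta_{jl}\mid\hat\xi,Z^*],\qquad k_l=\#\{j:V_j>l\hat\xi\}.$$

*Step 2: locating a pole.* Let $G(z)=1+\sum_{l\ge1}x_lz^l$ and $b=1-\hat\xi/\xi$. By (1), $x_l$ is asymptotically proportional to $e^{bl}$. So $G$ has a pole at exactly $e^{-b}$, whatever the scale and remainder of $F$. With $H(v)=1/(1+\log v)$, we have $\xi=\hat\xi H(e^{-b})$.

To reach this pole, define a formal power series $v(u)$ and a truncated sum by

$$(1-u)\,v(u)\,G(uv(u))=1,\qquad P_\ell(G)=\sum_{l=0}^{\ell}[u^l]\,H(v(u)), \tag{6}$$

where $[u^l]$ extracts a coefficient. With $\Psi(z)=1-z-1/G(z)$, the equation reads $v=1-\Psi(uv)$ and determines $v$ recursively. By induction, $P_\ell$ is a polynomial whose monomials $x_{l_1}\cdots x_{l_m}$ satisfy $l_1+\dots+l_m\le\ell$. For example, $P_1=x_1$ and $P_2=x_2+(1-x_1^2)/2$.

Obtain $\hat P_\ell$ by replacing each monomial with the average of $\zeta_{j_1l_1}\cdots\zeta_{j_ml_m}$ over distinct $j_1,\dots,j_m$. For $l_1\ge\dots\ge l_m$, this average equals

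$$e^{l_1+\dots+l_m}\prod_{i=1}^m\frac{k_{l_i}-i+1}{k-i+1}.$$

The unit's pseudo-outcome is $\tilde\xi=\hat\xi\,\hat P_\ell$.

*Step 3: doubly robust average.* Let $\beta_w(x)=\mathbb E[\xi(F_{iw})\mid X_i=x]$. Take functions $\hat\pi$ with values in $[\eta,1-\eta]$ and $\hat\beta_w$ with values in $[0,\bar\xi]$. They are fixed, or are fitted on independent units and conditioned on. Set $\hat\theta=N^{-1}\sum_i\psi_i$, where

$$\psi_i=\hat\beta_1(X_i)-\hat\beta_0(X_i)+\omega_i\{\tilde\xi_i-\hat\beta_{W_i}(X_i)\},\qquad \omega_i=\frac{W_i}{\hat\pi(X_i)}-\frac{1-W_i}{1-\hat\pi(X_i)}.$$

Write $\mathcal D=\|\hat\pi-\pi\|_2\max_w\|\hat\beta_w-\beta_w\|_2$, with norms taken under the law of $X_i$. A known propensity score gives $\mathcal D=0$.

One derivative bound, used at two radii, controls both bias and variance. Let $\|\cdot\|_\varrho$ be the supremum norm on $|z|\le\varrho$, for series that converge on a neighborhood of that disc. Put $\varrho_1=e^{-1/4}$ and $\varrho_2=e^{\rho+1}$.

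**Lemma 3.** *Let $G$ be any complex formal series with constant term one.*

*(a) Suppose $\varrho\in\{\varrho_1,\varrho_2\}$ and $\|\Psi\|_\varrho\le\tau\le1/4$. If $\varrho=\varrho_1$, put $H_0=1$. If $\varrho=\varrho_2$, then $1/G$ has a unique zero $z_0$ in the disc; put $H_0=H(z_0)$. In both cases,*

$$|P_\ell(G)-H_0|\le C\tau e^{\tau\ell}\varrho^{-\ell}.$$

*(b) If also $\tau\le1/8$, then for all $m\ge1$ and all series $D_1,\dots,D_m$ vanishing at zero,*

$$|\nabla^mP_\ell(G)[D_1,\dots,D_m]|\le C^m\ell^{m-1}e^{2\tau\ell}\varrho^{-\ell}\prod_{i=1}^m\|D_i\|_\varrho. \tag{7}$$

*(c) For every sample, $|\hat P_\ell|\le(50e)^\ell$.*

*Proof.* Suppose first that $\|\Psi\|_\varrho\le\tau\le1/4$ for an arbitrary radius $\varrho$. If $|u|<\varrho/(1+\tau)$, Rouché's theorem shows that $z=u(1-\Psi(z))$ has exactly one root $z(u)$ in the disc. This root is simple and therefore analytic in $u$. Then $v(u)=1-\Psi(z(u))$ solves (6), with $|v-1|\le\tau$ and $|H(v)-1|\le2\tau$. Cauchy's inequality gives

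$$|[u^l]H(v(u))|\le2\tau\{(1+\tau)/\varrho\}^l,\qquad l\ge1. \tag{8}$$

(a) For $\varrho_1$, sum (8) over $1\le l\le\ell$. For $\varrho_2$, the point $u=1$ is admissible, and there the equation for $z$ becomes $1/G(z)=0$. Thus $v(1)=z_0$, and we sum (8) over $l>\ell$.

(b) We may assume $m\le\ell$ and $\|D_i\|_\varrho=1$. Let $D=\sum_it_iD_i$ with complex $|t_i|\le c/\ell$. For small $c$, the function

$$\frac1{G+D}=\frac{1/G}{1+D/G}$$

is analytic on the disc, has the same zeros as $1/G$, and differs from $1/G$ by at most $m/(8\ell)$. So (a) applies to $G+D$ with $\tau'=\tau+m/(8\ell)$ and the same $H_0$. Its bound is at most $C\ell^{-1}e^{2\tau\ell+m/4}\varrho^{-\ell}$. Cauchy's inequality in $t_1,\dots,t_m$ gives (7).

(c) If all $|x_l|\le1$, then $\|\Psi\|_{1/20}\le1/4$, and (8) gives $|P_\ell|\le25^\ell$. By Cauchy's inequality, every coefficient of $P_\ell$ has modulus at most $25^\ell$. There are at most $2^\ell$ monomials, and each is replaced by a number in $[0,e^\ell]$. ∎

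**Proposition 1.** *Under (5), for every $F\in\mathcal F$ with index $\xi$,*

$$|\mathbb E_F\tilde\xi-\xi|\le Ce^{C\varepsilon\ell}s^\rho,\qquad \mathbb E_F(\tilde\xi-\xi)^2\le Ce^{C\varepsilon\ell}\Big(\frac1{Ts}+s^{2\rho}\Big).$$

*Proof.* Note that $s^\rho=\varepsilon^2e^{-\rho\ell}$ and $Ts=ke^{-\ell}$.

*A good event.* Let $S$ be the survival function of $\log Y$. For $t$ larger than a constant, apply (1) at $t\pm4Ae^{-\rho t}$. This shows that

$$S(z)=e^{-t}\quad\Longrightarrow\quad z=\mu+\xi t+O(e^{-\rho t}). \tag{9}$$

In either half of the data, $S$ evaluated at the threshold is a uniform order statistic. By Chernoff's bound, it exceeds $4k/\lfloor T/2\rfloor$ with probability at most $e^{-k}$. When it does not, (9) shows that the Hill estimate equals $\xi\bar E+O(\varepsilon^2)$, where $\bar E$ is a mean of $k$ standard exponentials.

Let $\mathcal E$ be the event that both thresholds obey this bound and $|\bar E-1|\le\varepsilon$. Then $\mathbb P(\mathcal E^c)\le Ce^{-k\varepsilon^2/4}$. By Lemma 3(c) and (5), with $C_0$ large,

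$$\mathbb E[(1+\tilde\xi^2)\mathbf 1_{\mathcal E^c}]\le Ce^{-(2\rho+4)\ell}\le Cs^{2\rho}. \tag{10}$$

From now on, condition on the first half and on $Z^*$, and work on $\mathcal E$. There $|b|\le C\varepsilon$. By (9), $Z^*=\mu+\xi t^*$ with $t^*\ge0$ and $e^{-\rho t^*}\le C\varepsilon^2$. Since $x_l=e^lS(Z^*+l\hat\xi)/S(Z^*)$, condition (1) gives

$$x_l=\kappa e^{bl}\{1+O(\varepsilon^2e^{-\rho(1-b)l})\},\qquad \kappa=e^{-t^*}/S(Z^*)=1+O(\varepsilon^2). \tag{11}$$

I use two elementary facts. The number of $m$-tuples of positive integers with a given sum $L\le\ell$ is at most $\ell^{m-1}/(m-1)!$. Also $\sum_{j\ge0}y^{2j}/(j!)^2\le e^{2y}$ for $y\ge0$.

*Bias.* Let $G_0=1+\kappa\sum_{l\ge1}e^{bl}z^l$. Then

$$\frac1{G_0(z)}=\frac{1-e^bz}{1+(\kappa-1)e^bz}.$$

Lemma 3 applies to $G_0$ at radius $\varrho_2$, with $\tau=C\varepsilon$ and $z_0=e^{-b}$. Part (a) and $e^{-\ell}\le\varepsilon$ give

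$$|P_\ell(G_0)-\xi/\hat\xi|\le C\varepsilon^2e^{-\rho\ell+C\varepsilon\ell}.$$

By (11), the $l$th coefficient of $G-G_0$ has modulus at most $C\varepsilon^2e^{-\rho l+C\varepsilon l}$. Expand the polynomial $P_\ell$ around $G_0$ and apply (7) with $D_i=z^{l_i}$. Only tuples with $L=\sum_il_i\le\ell$ contribute. Hence

$$\begin{aligned}|P_\ell(G)-P_\ell(G_0)|&\le e^{C\varepsilon\ell}\sum_{m\ge1}\frac{(C\varepsilon^2)^m\ell^{2m-2}}{m!\,(m-1)!}\sum_{L\le\ell}\varrho_2^{L-\ell}e^{-\rho L}\\&\le C\varepsilon^2e^{-\rho\ell+C\varepsilon\ell}.\end{aligned}$$

The conditional mean of $\tilde\xi$ is $\hat\xi P_\ell(G)$, so the conditional bias has the claimed size.

*Variance.* Let $\Sigma$ be the conditional covariance matrix of $\zeta_j=(\zeta_{jl})_{l\le\ell}$. By (11), the conditional second moments satisfy

$$\mathbb E\,\zeta_{jl}\zeta_{jl'}=e^{\min(l,l')}x_{\max(l,l')}\le Ce^{(1+b)(l+l')/2}e^{-(1-b)|l-l'|/2}.$$

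Thus $\Sigma\preceq C\operatorname{diag}(e^{(1+b)l})$. Writing $\zeta_j=x+(\zeta_j-x)$ in the definition of $\hat P_\ell$ gives the Hoeffding (1948) expansion

$$\hat P_\ell-P_\ell(G)=\sum_{m=1}^{\ell}\frac1{m!\,(k)_m}\sum_{j_1,\dots,j_m\ \text{distinct}}\nabla^mP_\ell(G)[\zeta_{j_1}-x,\dots,\zeta_{j_m}-x], \tag{12}$$

where $(k)_m=k(k-1)\cdots(k-m+1)\ge(k/2)^m$. Terms of different order are uncorrelated. The $m$th has variance

$$\langle\nabla^mP_\ell,\Sigma^{\otimes m}\nabla^mP_\ell\rangle/\{m!\,(k)_m\}.$$

By (11), $\|G-(1-z)^{-1}\|_{\varrho_1}\le C\varepsilon$. So (7) applies to $G$ at radius $\varrho_1$ with $\tau=C\varepsilon$. The $m$th variance is therefore at most

$$\frac{C^m\ell^{3m-3}e^{C\varepsilon\ell}}{k^m\,m!\,(m-1)!}\sum_{L\le\ell}\varrho_1^{2(L-\ell)}e^{L}\le\frac{Ce^{\ell+C\varepsilon\ell}}{k}\cdot\frac{(C\varepsilon\ell)^{2m-2}}{m!\,(m-1)!}, \tag{13}$$

where the last step uses $\ell^3/k\le\varepsilon^2\ell^2$. Summing over $m$ bounds the conditional variance by $Ce^{C\varepsilon\ell}/(Ts)$. Together with (10), this proves both claims. ∎

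**Theorem 3.** *Under Assumption 1 and (5),*

$$\mathbb E|\hat\theta-\theta|\le CN^{-1/2}+Ce^{C\varepsilon\ell}\{s^\rho+(NTs)^{-1/2}\}+C\mathcal D. \tag{14}$$

*Consequently, for large $N$:*

*(a) If $T\ge C_2\lambda$, with $C_2$ a sufficiently large constant, then*

$$R(N,T)\le C\,r_{N,T}\exp\Big\{C\big(\lambda^{3+2/\rho}/T\big)^{\rho/(2\rho+2)}\Big\}.$$

*(b) If $T\le a_0\log N$, then $R(N,T)\le Ce^{-cT}$, with constants that may depend on $a_0$.*

*Proof.* Replace $\tilde\xi_i$ by $\xi(F_{iW_i})$ in $\psi_i$. The result is bounded. By ignorability, its mean differs from $\theta$ by

$$\mathbb E\Big[(\pi-\hat\pi)\Big\{\frac{\beta_1-\hat\beta_1}{\hat\pi}+\frac{\beta_0-\hat\beta_0}{1-\hat\pi}\Big\}(X_i)\Big]=O(\mathcal D).$$

Proposition 1 bounds the mean and second moment of the replacement error. The $\psi_i$ are i.i.d., so (14) follows. For (a) and (b), use $\hat\pi=\pi$.

(a) Take

$$k=\Big\lceil T\max\{(C_0\lambda/T)^{1/(1+\rho)},\ \lambda^{-4/\rho}\}\Big\rceil,\qquad \ell=\Big\lceil\log\frac kT+\frac{\lambda}{2\rho+1}\Big\rceil. \tag{15}$$

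Then $c\lambda\le\ell\le\lambda$, $\lambda^{-2}\le\varepsilon\le\varepsilon_0$ and $k\varepsilon^2\ge C_0\lambda$, so (5) holds. Moreover $s\asymp(NT)^{-1/(2\rho+1)}$ and

$$\varepsilon\ell\le C\lambda^{-1}+C(\lambda^{3+2/\rho}/T)^{\rho/(2\rho+2)}. \tag{16}$$

Substitute these into (14).

(b) For bounded $T$, a constant estimator suffices. Otherwise take $k=\lfloor c_1T\rfloor$, with $c_1$ so small that $\varepsilon\le\varepsilon_0$ and the factor $e^{C\varepsilon\ell}$ in (14) is at most $e^{\rho\ell/2}$. Then take $\ell=\lfloor c_2T\rfloor$, with $c_2$ so small that $k\varepsilon^2\ge C_0\ell$ and $e^{(2\rho+1)\ell}\le N$. For large $T$, (5) holds and (14) is at most $Ce^{-\rho\ell/2}$. ∎

**Remark 2.** Proposition 1 also applies outside the causal setting. Let $F_1,\dots,F_N\in\mathcal F$ be arbitrary fixed laws, and let $T\gtrsim(\log N)^{3+2/\rho}$. With the tuning (15), $N^{-1}\sum_i\tilde\xi_i$ estimates $N^{-1}\sum_i\xi(F_i)$ with error $O((NT)^{-\alpha})$. This is the optimal rate for $NT$ observations from a single law.

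### 2.3 Inference

Let $\hat\sigma^2=N^{-1}\sum_i(\psi_i-\hat\theta)^2$.

**Theorem 4.** *Let $N\to\infty$. Suppose that (5) holds and*

$$\varepsilon\ell\to0,\qquad Ts\to0,\qquad NTs\to\infty,\qquad \sqrt{NTs}\,(s^\rho+\mathcal D)\to0.$$

*Then $\sqrt N(\hat\theta-\theta)/\hat\sigma$ converges in law to a standard normal along every such sequence of distributions satisfying Assumption 1.*

*Proof.* At $G_1=(1-z)^{-1}$, the solution of (6) is $v\equiv1$. Differentiating (6) in a direction $D$ gives $\dot v=-(1-u)^2D(u)$. Since $H'(1)=-1$,

$$\nabla P_\ell(G_1)[D]=[z^\ell]D-[z^{\ell-1}]D.$$

On $\mathcal E$, apply (7) with $m=2$ along the segment from $G_1$ to $G$. It shows that $\partial P_\ell/\partial x_l$ changes by at most $C\varepsilon\ell\varrho_1^{l-\ell}$. Define

$$M=\mathbf 1_{\mathcal E}\ \frac1k\sum_{j=1}^k(\zeta_{j\ell}-\zeta_{j,\ell-1}-x_\ell+x_{\ell-1}).$$

By the bound on $\Sigma$, the linear term of (12) differs from $M$ by a variable with conditional second moment $O(\varepsilon^2\ell^2/(Ts))$ on $\mathcal E$. By (13), the higher-order terms obey the same bound. On $\mathcal E$, $P_\ell(G)$ is bounded and $\hat\xi=\xi+O(\varepsilon)$. Also $x_l=1+o(1)$ uniformly in $l\le\ell$. Direct calculation and (10) now give, uniformly over $\mathcal F$,

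$$\mathbb EM=0,\qquad Ts\,\mathbb EM^2\to1-e^{-1},\qquad \mathbb EM^4\le C(Ts)^{-3},\qquad Ts\,\mathbb E(\tilde\xi-\xi M)^2\to0.$$

Write $\psi_i=\omega_i\xi(F_{iW_i})M_i+\psi_i'$. The leading terms are centered, with variance of order $(Ts)^{-1}$. Their fourth-moment Lyapunov ratio is $O(1/(NTs))$, which tends to zero. So their mean is asymptotically normal, and their empirical second moment is ratio-consistent.

The remainders satisfy $Ts\,\mathbb E(\psi_i')^2\to0$ and $\mathbb E\psi_i'-\theta=O(s^\rho+\mathcal D)$. They affect neither the limit law nor the ratio-consistency of $\hat\sigma^2$. ∎

**Remark 3.** These conditions can be met when $\pi$ is known and $(\log N)^{3+2/\rho}\ll T\le N^{1/(2\rho)}$. Use (15), and increase $\ell$ by a sequence that diverges sufficiently slowly. Then (16), up to a constant, gives $\varepsilon\ell\to0$. The usual normal interval is uniformly valid in the limit, and its length exceeds the minimax rate by an arbitrarily slowly diverging factor.

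## 3 Conclusion

Under Hall's condition, an average effect on unit-specific tail indices can be estimated at the benchmark rate $r_{N,T}$ from panels of length $(\log N)^{3+2/\rho}$, and no smaller order of length suffices. Unit-by-unit Hill estimation needs a length polynomial in $N$. The gain comes from products of rare exceedances within a unit, which remove its unknown scale and most of its second-order bias.

The results assume i.i.d. outcomes within each unit, and the tuning uses $\rho$. They concern orders of magnitude, and I have not studied finite-sample performance. For $\log N\ll T\ll(\log N)^{3+2/\rho}$, the loss is shown to be unbounded and subpolynomial, but its exact order remains open. So do adaptation to $\rho$ and serial dependence.
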